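# A SHORT PROOF OF THE STRONG UNIFORM RATE FOR LOCAL VARIANCE ESTIMATES

Claude

*Autonomous unpublished manuscript*

Let $Y_i=g(t_i)+\varepsilon_i$ be observed on a regular fixed design in $[0,1]$, with independent centered errors of variance $\sigma^2(t_i)$. Müller and Stadtmüller (1987) estimated $\sigma^2(\cdot)$ by smoothing squared differences of the data. For a suitable kernel and bandwidth they obtained the almost sure rate $(\log n/n)^{p/(2p+1)}$, uniformly on compact subintervals of $(0,1)$, provided that $\sigma^2$ has Hölder smoothness $p\ge\frac12$, $g$ has Hölder smoothness at least $\frac14$, and the errors have bounded moments of some order above $8+4/p$. We give a short, self-contained proof of this theorem. Its stochastic part consists of Markov's inequality for a product of quadratic factors, the Borel–Cantelli lemma and one integration by parts.

*AMS subject classifications.* Primary 62G05; secondary 62G20, 60F15.

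*Key words and phrases.* Variance function, difference-based estimates, kernel smoothing, strong uniform rates, triangular arrays.

**1. Introduction.** Our setting is the fixed design model

$$Y_{i,n}=g(t_{i,n})+\varepsilon_{i,n},\qquad 1\le i\le n, \tag{1.1}$$

in which the errors of each row are independent and centered, with variances $\sigma^2(t_{i,n})$. Nothing is assumed about the dependence between different rows, and the index $n$ will usually be dropped. A squared difference of neighboring observations nearly cancels $g$ and gives a crude estimate of the local variance. Müller and Stadtmüller (1987), cited below as MS, averaged these estimates with a kernel. Their main result, Theorem 3.1 of MS, is a strong uniform rate for this average under smoothness and moment conditions. Mean squared error results for such estimators were later given by Brown and Levine (2007) and by Wang, Brown, Cai and Levine (2008).

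The purpose of this note is to prove the theorem of MS, with no additional assumption, by a shorter argument. The difficulty is to get the factor $(\log n)^{1/2}$ in a supremum over $t$ when the errors have only finitely many moments. MS truncate the variables, cover the interval by a fine net and split the deviation into five terms. Four of these account for the truncation and the net. The fifth is handled by an exponential inequality for bounded $m$-dependent variables.

We bound instead the sums of the centered initial estimates over blocks of consecutive indices. For independent centered $X_j$, the positive product $\prod(1+X_j+X_j^2)$ has mean $\prod(1+EX_j^2)$, however heavy the higher moments are. At every outcome with $\max|X_j|\le1$, it dominates $\exp(\sum X_j)$. Markov's inequality therefore controls all block sums at once. A kernel is a signed mixture of indicators of intervals, so the passage from block sums to kernel averages is deterministic. No truncated variables are formed, so none must be recentered. There is no net in $t$, no variance calculation for the smoother and no quoted concentration inequality.

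Truncation followed by an exponential inequality has remained the standard method; see Hansen (2008) and, for fixed designs, Matsuoka and Torrent (2026), who treat the wider class of mixing data. It can be abbreviated by quoting the inequality of Fuk and Nagaev (1971), whose proof then contains the truncation. For random designs, Mack and Silverman (1982) use strong approximation, and Einmahl and Mason (2005) use empirical process inequalities.

The devices that we combine are known. Products with quadratic factors are due to Catoni (2012), who used $1+x+x^2/2$ to construct a robust estimator of a mean; Wang and Ramdas (2023) give a sequential version. We apply such a product to the ordinary sum. Integration by parts against the kernel goes back to Nadaraya (1965). Reductions to local increments appear in Stute (1982) and Härdle, Janssen and Serfling (1988); compare also Lemma 2 of Eggermont and LaRiccia (2006). Splitting $m$-dependent variables into residue classes is due to Hoeffding (1963) and is also used by MS. Our bias calculation is the usual one. What we contribute is the combination, which we have not seen used for this theorem.

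Section 2 collects the properties of the initial estimates. In Section 3 the theorem is stated and reduced to a bound for kernel averages of centered variables. That bound is proved in Section 4, which does not depend on the theorem.

**2. The initial estimates.** Write $\mathrm{Lip}_\gamma$ for the functions satisfying a Hölder condition of order $\gamma\in(0,1]$, and $\mathrm{Lip}_0$ for the continuous functions. The following conditions are in force in this section and the next.

ASSUMPTION A. For each $n$ the errors $\varepsilon_1,\dots,\varepsilon_n$ are independent, with $E\varepsilon_i=0$ and $E\varepsilon_i^2=\sigma^2(t_i)$. The design $0=t_1<\dots<t_n=1$ satisfies, for a constant $A$,

$$\max_i\,(t_{i+1}-t_i)\le A/n. \tag{2.1}$$

The regular designs of MS, defined by $\int_0^{t_i}f=(i-1)/(n-1)$ with a positive Lipschitz density $f$, satisfy (2.1) with $A=2/\min f$.

The midpoints $(t_j+t_{j+1})/2$ divide $[0,1]$ into cells $\Delta_1,\dots,\Delta_n$, with $t_j\in\Delta_j$ and lengths $|\Delta_j|\le A/n$. By a *step function* we mean a function that is constant on each cell.

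Fix an integer $m\ge2$ and weights $\omega_l$, indexed by the $m$ consecutive integers starting at $-[m/2]$, with $\sum\omega_l=0$ and $\sum\omega_l^2=1$. The initial estimates are

$$\tilde\sigma_j^2=\Big(\sum_l\omega_lY_{j+l}\Big)^2. \tag{2.2}$$

This is undefined for $m-1$ indices at the ends of the design. For large $n$ these indices receive no weight at the interior points considered below, so we may put $\tilde\sigma_j^2=\sigma^2(t_j)$ for them. Let $V$ be the step function equal to $\tilde\sigma_j^2$ on $\Delta_j$. Part (i) of the next lemma is essentially Lemma 2.1(i) of MS.

LEMMA 2.1. *Suppose that $g\in\mathrm{Lip}_{1/4}$, $\sigma^2\in\mathrm{Lip}_{1/2}$ and $\sup_{i,n}E|\varepsilon_i|^{2s}<\infty$ for some $s\ge1$. Put $Z_j=\tilde\sigma_j^2-E\tilde\sigma_j^2$. Then*

(i) $\sup_{u\in[0,1]}|EV(u)-\sigma^2(u)|=O(n^{-1/2})$;

(ii) $\sup_{j,n}E|Z_j|^s<\infty$;

(iii) *the $Z_j$ with $j$ in a given residue class modulo $m$ are independent.*

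PROOF. All three claims are immediate for the end indices. For the others, $\sum\omega_l=0$ gives

$$\tilde\sigma_j^2=\Big(\mu_j+\sum_l\omega_l\varepsilon_{j+l}\Big)^2,\qquad \mu_j=\sum_l\omega_l\big(g(t_{j+l})-g(t_j)\big)=O(n^{-1/4}).$$

Since $\sum\omega_l^2=1$, we have, uniformly in $j$ and $u\in\Delta_j$,

$$E\tilde\sigma_j^2=\mu_j^2+\sum_l\omega_l^2\sigma^2(t_{j+l})=\sigma^2(u)+O(n^{-1/2}).$$

This is (i). Minkowski's inequality gives (ii). The variables in (iii) depend on disjoint sets of errors. □

**3. Kernel smoothing of the initial estimates.** For a kernel $K$ vanishing outside $[-1,1]$, a bandwidth $b>0$ and a bounded measurable function $h$ on $[0,1]$, write

$$(K_bh)(t)=\int_{-1}^1K(x)\,h(t-bx)\,dx,\qquad b\le t\le1-b.$$

MS smooth the initial estimates with the weights of Gasser and Müller (1984). In our notation their estimator is

$$\hat\sigma^2(t)=\frac1b\sum_{j=1}^n\int_{\Delta_j}K\Big(\frac{t-u}{b}\Big)du\;\tilde\sigma_j^2=(K_bV)(t). \tag{3.1}$$

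THEOREM 3.1 (Müller and Stadtmüller). *Let Assumption* A *hold. Let $k\ge0$ be an integer, $\zeta\in[0,1]$ and $p=k+\zeta\ge\frac12$. Suppose that*

(a) *$\sigma^2$ has $k$ continuous derivatives on $[0,1]$, the $k$th in $\mathrm{Lip}_\zeta$, and $g\in\mathrm{Lip}_\alpha$ for some $\alpha\ge\frac14$;*

(b) *$\sup_{i,n}E|\varepsilon_i|^{2s}<\infty$ for some $s>4+2/p$;*

(c) *$K$ is Lipschitz on $\mathbb R$ and vanishes outside $[-1,1]$, $\int K=1$, and $\int x^jK(x)\,dx=0$ for all integers $0<j<p$;*

(d) *$b\asymp(\log n/n)^{1/(2p+1)}$, that is, the ratio of the two sides is bounded away from $0$ and $\infty$.*

*Then, for every compact interval $I\subset(0,1)$,*

$$\sup_{t\in I}|\hat\sigma^2(t)-\sigma^2(t)|=O\Big(\Big(\frac{\log n}{n}\Big)^{p/(2p+1)}\Big)\quad a.s. \tag{3.2}$$

PROOF. Put $r_n=(\log n/n)^{p/(2p+1)}$. Then

$$n^{-1/2}=O(r_n),\qquad b^p\asymp r_n,\qquad \frac{\log n}{nb}\asymp r_n^2,\qquad \sum_n nr_n^s<\infty. \tag{3.3}$$

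The series converges because $s>4+2/p$ means $sp/(2p+1)>2$. For large $n$ we have $I\subset[b,1-b]$, and on $I$

$$\hat\sigma^2-\sigma^2=K_b(V-EV)+K_b(EV-\sigma^2)+(K_b\sigma^2-\sigma^2).$$

Conditions (a) and (b) imply the hypotheses of Lemma 2.1. By parts (ii) and (iii) of that lemma and by (3.3), Theorem 4.1 below applies to $Z=V-EV$ with $\lambda_n=r_n$. It bounds the first term, almost surely and uniformly on $I$, by $O(r_n+\log n/(nbr_n))=O(r_n)$.

The second term is uniformly $O(n^{-1/2})=O(r_n)$ by Lemma 2.1(i).

For the third term, let $q$ be the largest integer strictly below $p$. The $q$th derivative of $\sigma^2$ lies in $\mathrm{Lip}_{p-q}$. By Taylor's formula, $\sigma^2(t-bx)$ therefore differs by $O(b^p)$, uniformly in $t\in I$ and $|x|\le1$, from a polynomial in $x$ of degree at most $q$ with constant term $\sigma^2(t)$. By (c), integration against $K$ sends this polynomial to its constant term. Hence the third term is uniformly $O(b^p)=O(r_n)$. □

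REMARKS. (i) The statement contains Theorem 3.1 of MS. Their design density enters only through (2.1), and their requirement that the moment of $K$ of order $\lceil p\rceil$ be nonzero is not used.

(ii) The exceptional event in Section 4 does not involve $b$ or $t$. Thus (3.2) also holds for bandwidths that depend on the data and on $t$, as long as they stay between two fixed positive multiples of $(\log n/n)^{1/(2p+1)}$.

(iii) If (b) is weakened to $s>2+1/p$, then $nr_n^s\to0$. The exceptional probabilities in Section 4 then tend to zero, and (3.2) holds in probability. This recovers Remark (ii) after Theorem 3.1 of MS.

**4. Uniform bounds for kernel averages.** In this section $Z$ is a random step function, equal to $Z_j$ on $\Delta_j$, and $d=A/n$ bounds the lengths of the cells. We first treat integrals of $Z$ over intervals.

LEMMA 4.1. *Let $n\ge3$ and $\lambda>0$. Let $Z_1,\dots,Z_n$ be independent, with $EZ_j=0$ and $EZ_j^2\le v$. Outside an event of probability at most $2n^{-2}+P(\lambda\max_j|Z_j|>1)$,*

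$$\Big|\int_x^yZ(u)\,du\Big|\le v\lambda(y-x)+\frac{6d\log n}{\lambda}\qquad\text{for all }0\le x\le y\le1. \tag{4.1}$$

PROOF. Put $X_j=(\lambda/d)|\Delta_j|Z_j$, so that $|X_j|\le\lambda|Z_j|$ and $EX_j^2\le v\lambda^2|\Delta_j|/d$. For a block $J$ of consecutive indices let

$$\ell_J=\sum_{j\in J}|\Delta_j|,\qquad \Pi_J=\prod_{j\in J}(1+X_j+X_j^2).$$

Every factor is positive, and by independence

$$E\Pi_J=\prod_{j\in J}(1+EX_j^2)\le\exp(v\lambda^2\ell_J/d).$$

There are at most $n^2$ blocks. By Markov's inequality, outside an event of probability at most $n^{-2}$ we have $\Pi_J\le n^4E\Pi_J$ for all of them.

Suppose that this holds and that $\lambda\max_j|Z_j|\le1$. Since $e^z\le1+z+z^2$ for $|z|\le1$,

$$\sum_{j\in J}X_j\le\log\Pi_J\le v\lambda^2\ell_J/d+4\log n. \tag{4.2}$$

An interval $[x,y]$ consists of a possibly empty block of whole cells, with $\ell_J\le y-x$, and at most two pieces of cells. Each piece contributes at most $\max_j|X_j|\le1$ to $(\lambda/d)\int_x^yZ$. Therefore

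$$\frac\lambda d\int_x^yZ(u)\,du\le\frac{v\lambda^2(y-x)}{d}+4\log n+2.$$

As $\log n\ge1$, this is the upper bound in (4.1). The same argument for $-Z$ gives the lower bound and adds $n^{-2}$ to the exceptional probability. □

THEOREM 4.1. *For each $n$, let $Z_1,\dots,Z_n$ be centered, with $E|Z_j|^s\le M$ for fixed $s\ge2$ and $M<\infty$, and independent within each residue class modulo a fixed integer $m$. Let $\lambda_n>0$ satisfy $\sum_n n\lambda_n^s<\infty$. Let $K$ be Lipschitz on $\mathbb R$ and vanish outside $[-1,1]$. Then there is a constant $C$ such that, almost surely, for all large $n$,*

$$|(K_bZ)(t)|\le C\Big(\lambda_n+\frac{\log n}{nb\lambda_n}\Big)\qquad\text{for all }b>0\text{ and }b\le t\le1-b. \tag{4.3}$$

PROOF. Write $Z$ as a sum of $m$ step functions, each keeping the values in one residue class and vanishing on the other cells. Each has independent values, so we may assume that $Z_1,\dots,Z_n$ are independent.

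Markov's inequality gives $P(\lambda_n\max_j|Z_j|>1)\le Mn\lambda_n^s$, which is summable. By Lemma 4.1 and the Borel–Cantelli lemma, (4.1) holds almost surely for all large $n$, with $\lambda=\lambda_n$ and $v=M^{2/s}$.

Inserting $K(x)=\int_{-1}^xK'(w)\,dw$ into the definition of $K_bZ$ and exchanging the integrals, we obtain

$$(K_bZ)(t)=\frac1b\int_{-1}^1K'(w)\Big(\int_{t-b}^{t-bw}Z(u)\,du\Big)dw. \tag{4.4}$$

The inner integral is over an interval of length at most $2b$. Hence (4.1) gives

$$|(K_bZ)(t)|\le\Big(2v\lambda_n+\frac{6A\log n}{nb\lambda_n}\Big)\int_{-1}^1|K'(w)|\,dw.\qquad\square$$

The proof of Theorem 3.1 is now complete. The following remarks record what else the argument yields.

REMARKS. (i) Take $\lambda_n=(\log n/(nb))^{1/2}$. Condition (5.11) of MS says that $\lambda_n=O(n^{-2/(s-\eta)})$ for some $\eta\in(0,s-2)$, and this makes $n\lambda_n^s$ summable. So (4.3) also gives the stochastic term $O((\log n/(nb))^{1/2})$ in their Theorem 5.1 on kernel regression with $(m-1)$-dependent errors.

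(ii) In Theorems 3.1 and 4.1, the Lipschitz condition on $K$ can be weakened to bounded variation. It suffices to replace $K'(w)\,dw$ in (4.4) by the finite signed measure $dK(w)$ on $[-1,1]$.

(iii) Theorem 3.1 also holds at the endpoint $s=4+2/p$. In the proof of Lemma 4.1, allow one of the $|X_j|$ to lie in $(1,\log n]$, the others being at most $1$. Since $1+z+z^2\ge1$ for $|z|>1$, this adds at most $\log n$ to the bound for $\sum_{j\in J}X_j$ in (4.2). The two pieces of cells now contribute at most $2\log n$. Thus (4.1) holds with $7$ in place of $6$. By independence and Markov's inequality, the probability that two of the $|X_j|$ exceed $1$, or that one exceeds $\log n$, is at most

$$(Mn\lambda^s)^2+Mn\lambda^s(\log n)^{-s}.$$

For $\lambda=r_n$ and $s=4+2/p$ we have $n\lambda^s=(\log n)^2/n$, and this bound is summable because $s>3$. The rest of the proof is unchanged.

## REFERENCES

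BROWN, L. D. and LEVINE, M. (2007). Variance estimation in nonparametric regression via the difference sequence method. *Ann. Statist.* **35** 2219–2232.

CATONI, O. (2012). Challenging the empirical mean and empirical variance: A deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* **48** 1148–1185.

EGGERMONT, P. P. B. and LARICCIA, V. N. (2006). Uniform error bounds for smoothing splines. In *High Dimensional Probability. IMS Lecture Notes Monogr. Ser.* **51** 220–237.

EINMAHL, U. and MASON, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.* **33** 1380–1403.

FUK, D. KH. and NAGAEV, S. V. (1971). Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* **16** 643–660.

GASSER, TH. and MÜLLER, H.-G. (1984). Estimating regression functions and their derivatives by the kernel method. *Scand. J. Statist.* **11** 171–185.

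HANSEN, B. E. (2008). Uniform convergence rates for kernel estimation with dependent data. *Econometric Theory* **24** 726–748.

HÄRDLE, W., JANSSEN, P. and SERFLING, R. (1988). Strong uniform consistency rates for estimators of conditional functionals. *Ann. Statist.* **16** 1428–1449.

HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

MACK, Y. P. and SILVERMAN, B. W. (1982). Weak and strong uniform consistency of kernel regression estimates. *Z. Wahrsch. verw. Gebiete* **61** 405–415.

MATSUOKA, D. H. and TORRENT, H. S. (2026). Uniform convergence of kernel averages under fixed design with heterogeneous dependent data. arXiv:2603.04681.

MÜLLER, H.-G. and STADTMÜLLER, U. (1987). Estimation of heteroscedasticity in regression analysis. *Ann. Statist.* **15** 610–625.

NADARAYA, E. A. (1965). On non-parametric estimates of density functions and regression curves. *Theory Probab. Appl.* **10** 186–190.

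STUTE, W. (1982). A law of the logarithm for kernel density estimators. *Ann. Probab.* **10** 414–422.

WANG, H. and RAMDAS, A. (2023). Catoni-style confidence sequences for heavy-tailed mean estimation. *Stochastic Process. Appl.* **163** 168–202.

WANG, L., BROWN, L. D., CAI, T. T. and LEVINE, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* **36** 646–664.
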